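# The Smallest Search Spaces of Non-Redundant Subgroup Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-redundant subgroup discovery searches equivalence classes of attribute/value descriptions, two descriptions being equivalent if they select the same records. We ask how few classes a dataset of $m$ distinct records can have if every attribute takes at most $d$ values. The obvious candidate for the minimum is a full factorial design, which has about $m^{1+1/(d\ln d)}$ classes. By a theorem of Woodall it is optimal for $d=2$. We show that it is not optimal for any $d\ge3$, and that the minimum is $m^{1+\varepsilon_d+o(1)}$ with $\varepsilon_d=2^{-\Theta(d)}$. The upper bound comes from a construction governed by the Fibonacci numbers, whose exponent is exactly optimal among datasets that discretize one numerical variable. The lower bound is an entropy argument and holds for all datasets. It follows that $\Theta(\log\log m)$ values per attribute are necessary and sufficient for a search space of linear size.

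## 1 Introduction

A subgroup description is a conjunction of attribute/value constraints, and its extension is the set of records that satisfy it. Boley and Grosskreutz [4] proposed to search the *equivalence classes* of descriptions with a common extension. They bound the running time of their algorithms in terms of the number of classes, and they show that this number can be exponentially smaller than the number of descriptions.

We are interested in the limit of this compression. A dataset with $m$ distinct records has at least $m$ classes, and a single attribute with $m$ values essentially attains this bound. Nominal attributes, however, usually have few values. Many attributes are then needed to tell the records apart, and their combinations create further classes. This leads to the following extremal problem.

*Problem 1 (*MINIMUM-SEARCH-SPACE*). Given* integers $d\ge2$ and $m\ge1$, *determine* the least number $f_d(m)$ of equivalence classes with non-empty extension in a dataset of $m$ distinct records, over arbitrarily many attributes with at most $d$ values each.

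The experiments in [4] suggest an answer. Among their ten datasets, the one with the fewest classes per record is *nursery*. It is a full factorial design, i.e., it contains every combination of attribute values. Such a design over $n$ attributes with $d$ values has $m=d^n$ records and $(d+1)^n=m^{1+\log_d(1+1/d)}$ classes. One may therefore guess that no dataset has fewer.

*Results and Contribution* The guess is true for binary attributes only (Theorems 2 and 4). For large $d$ the excess of the optimal exponent over $1$ is exponentially small, but it is always positive. Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers, and let $\kappa=\log3/\log(3/2)<2.71$. Our main result (Theorems 6 and 11) is that for all $d\ge2$ and $m\ge1$

$$m^{1+1/(\kappa\,3^{d-2}-1)}\;\le\; f_d(m)\;\le\;14\,m^{1+1/(F_{d+1}-1)}\ .$$

The lower bound holds even if one counts only classes whose maximal description is the common part of two records. The upper bound is attained by datasets whose attributes are all discretizations of one numerical variable. For such datasets we prove that the Fibonacci exponent is exact for every $d$ (Theorem 8).

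As both bounds are uniform in $d$, they also determine, up to a constant factor, how many values per attribute are needed to get by with a given number of classes per record (Corollary 12).

*Prior Work* The classes correspond to closed itemsets [13], to the concepts of a nominally scaled context [5], and to the classes of a quotient cube [11]. Their number has been bounded from above [1] and estimated for random data [12, 14]. We are not aware of an earlier superlinear lower bound on $f_d$ for any $d\ge3$.

The closest earlier result is the sumset inequality of Woodall [16] and of Hajela and Seymour [8], which settles the binary case. Its extensions to larger alphabets [3, 7, 9] count sums of integer vectors. For $d\ge3$ the common constraints of two records do not determine their sum, and the two problems have different answers. For instance, with three values the full product is optimal for sums [3] but not for Problem 1.

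Our construction resembles the decompositions of intervals into few precomputed pieces that are used for range queries [2, 17]. Unlike there, we also pay for all intersections of pieces. For the lower bound we study the entropy of the intersection of two independent random sets, as Gilmer [6] did for unions. We combine this with conditional resampling and the tensor power trick, both familiar from additive combinatorics [10, 15].

## 2 Basic Definitions

Logarithms are to base 2 unless another base is shown, and $H$ denotes Shannon entropy.

*Datasets and Classes* A **constraint** is an expression $(A=a)$, where $A$ is an attribute and $a$ is a value. A **description** is a set of constraints. A **record** assigns one value to every attribute, and we identify it with the set of constraints it satisfies. Thus $x\cap y$ is the description on which the records $x$ and $y$ agree.

Repeated records have no influence on equivalence, so we take a **dataset** $\mathcal D$ to be a finite non-empty set of records. Its **width** is the largest number of values that one attribute takes in $\mathcal D$. The **extension** of a description $G$ is $\mathcal D[G]=\{x\in\mathcal D: G\subseteq x\}$, and descriptions with equal extensions are **equivalent**. We disregard the class with empty extension.

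The class of $G$ has the unique maximal member $\bigcap\mathcal D[G]$, see [4, 13]. Hence the classes correspond bijectively to the members of

$$\mathcal C(\mathcal D)=\Big\{\bigcap\mathcal B:\ \emptyset\ne\mathcal B\subseteq\mathcal D\Big\}\ .$$

We write $N(\mathcal D)=|\mathcal C(\mathcal D)|$ and $N_2(\mathcal D)=|\{x\cap y: x,y\in\mathcal D\}|$. Then $|\mathcal D|\le N_2(\mathcal D)\le N(\mathcal D)$, and deleting records increases neither $N$ nor $N_2$.

*The Exponent* Define

$$\varepsilon_d=\inf\Big\{\frac{\log N(\mathcal D)}{\log|\mathcal D|}-1:\ |\mathcal D|\ge2,\ \mathcal D\text{ has width at most }d\Big\}\ .$$

The **power** $\mathcal D^k$ consists of all concatenations of $k$ records of $\mathcal D$, written over $k$ disjoint copies of the attributes. It has the same width as $\mathcal D$.

**Lemma 1** *It holds that $N(\mathcal D^k)=N(\mathcal D)^k$ and $N_2(\mathcal D^k)=N_2(\mathcal D)^k$. Moreover, $f_d(m)\ge m^{1+\varepsilon_d}$ for all $m$, and $f_d(m)=m^{1+\varepsilon_d+o(1)}$ for fixed $d$.*

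*Proof.* Intersections are taken separately in each copy of the attributes, and the records to be intersected can be chosen independently in each copy. This gives the two identities. The inequality is the definition of $\varepsilon_d$. Finally, for any $\mathcal D$ with at least two records, keep $m$ records of $\mathcal D^k$, where $k=\lceil\log m/\log|\mathcal D|\rceil$. The result has at most $N(\mathcal D)\,m^{\log N(\mathcal D)/\log|\mathcal D|}$ classes. □

The proof also shows that every exponent above $1+\varepsilon_d$ is attained with only $O(\log m)$ attributes. For binary data we can use a classical result.

**Theorem 2 (Woodall [16]; Hajela and Seymour [8])** *All $A,B\subseteq\{0,1\}^n\subset\mathbb Z^n$ satisfy $|A+B|\ge(|A||B|)^{(\log3)/2}$.*

For binary records, $x+y$ and $x\cap y$ determine each other. So $N_2(\mathcal D)\ge|\mathcal D|^{\log3}$ for width at most two, with equality for full factorial designs. In particular $\varepsilon_2=\log 3-1$.

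## 3 Chains and Small Search Spaces

Taking powers multiplies the number of classes per record. In this section we introduce an operation that multiplies the number of records while adding only few classes per record.

**Definition 1 (Terminal).** *A **terminal** of $\mathcal D$ is any record $u$ over the attributes of $\mathcal D$. It need not belong to $\mathcal D$ and may use new values. Its **degree** is $\deg u=|\{u\cap T: T\in\mathcal C(\mathcal D)\}|$.*

**Construction 1** *Let $u,v$ be terminals of $\mathcal D$ with $u\cap v=\emptyset$ and $u\notin\mathcal D$, and let $r\ge1$. The **chain** of length $r$ is a dataset over $r$ disjoint copies of the attributes, called blocks. For every position $p\in\{1,\dots,r\}$ and every $x\in\mathcal D$ it contains the record*

$$(\underbrace{u,\dots,u}_{p-1},\ x,\ \underbrace{v,\dots,v}_{r-p})\ .$$

**Lemma 3** *The chain $\mathcal D'$ has $r|\mathcal D|$ records and satisfies*

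$$N(\mathcal D')\le rN(\mathcal D)+\binom r2\deg u\,\deg v\ .$$

*Its terminal $(u,\dots,u)$ has degree at most $r\deg u$.*

*Proof.* Two records with positions $p<q$ differ in block $p$ because $u\notin\mathcal D$. Hence the listed records are distinct.

Let $\emptyset\ne\mathcal B\subseteq\mathcal D'$, and let $p$ and $q$ be the smallest and the largest position in $\mathcal B$. Let $T_p,T_q\in\mathcal C(\mathcal D)$ be the intersections of the records $x$ that $\mathcal B$ uses at these positions. If $p=q$, then

$$\bigcap\mathcal B=(u,\dots,u,\ T_p,\ v,\dots,v)\ ,$$

which leaves at most $rN(\mathcal D)$ possibilities. If $p<q$, then both $u$ and $v$ occur in every block strictly between $p$ and $q$, so

$$\bigcap\mathcal B=(u,\dots,u,\ T_p\cap u,\ \emptyset,\dots,\emptyset,\ T_q\cap v,\ v,\dots,v)\ .$$

This leaves at most $\binom r2\deg u\deg v$ possibilities. In both cases the intersection of $\bigcap\mathcal B$ with $(u,\dots,u)$ is $(u,\dots,u,T_p\cap u,\emptyset,\dots,\emptyset)$, which is determined by $p$ and $T_p\cap u$. □

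Chaining thus pays off whenever $\deg u\deg v$ is much smaller than $N(\mathcal D)$. One application already refutes the guess from the introduction. Let $h$ be the binary entropy function and put $\beta_d=4^{h(1/d)}$.

**Theorem 4** *For all $d\ge3$,*

$$\varepsilon_d\le\frac{\log(1+1/d)}{\log\big(d(d+1)/\beta_d\big)}<\log_d(1+1/d)\ .$$

*Proof.* The second inequality holds because $\beta_d<4\le d+1$. For the first, let $n$ be a multiple of $d$, and let $\mathcal D\subseteq\{1,\dots,d\}^n$ consist of the records that use every value exactly $n/d$ times. Then $|\mathcal D|\ge d^n/(n+1)^d$ and $N(\mathcal D)\le(d+1)^n$.

Take $u=(1,\dots,1)$ and $v=(2,\dots,2)$. Each $u\cap T$ with $T\in\mathcal C(\mathcal D)$ is a subset of $u$ of size at most $n/d$. So $\deg u\le\sum_{j\le n/d}\binom nj\le2^{nh(1/d)}$, and the same holds for $v$. By Lemma 3, the chain of length $r=\lceil((d+1)/\beta_d)^n\rceil$ has at most $\frac32r(d+1)^n$ classes. It therefore has at least $(d(d+1)/\beta_d)^n/(n+1)^d$ records and at most $\frac32(n+1)^d(1+1/d)^n$ classes per record. Let $n\to\infty$. □

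Chaining increases the degrees of terminals, which prevents us from simply repeating it. A new attribute value, however, supplies a terminal of degree one. We pair it with the terminal of the value introduced one step earlier. Below, $\mathbf j$ denotes the record with value $j$ in every attribute.

**Construction 2** *Let $m_0=m_1=1$, and let $m_2,\dots,m_d$ be positive integers such that each $m_j$ divides $m_{j+1}$. The dataset $\mathcal D_1$ has one attribute and one record, with value $1$. The dataset $\mathcal D_{j+1}$ is the chain of $\mathcal D_j$ of length $m_{j+1}/m_j$ with $u=\mathbf{j+1}$ and $v=\mathbf j$.*

| position | block 1 | block 2 | block 3 |
|---|---|---|---|
| 1 | 2 1 | 2 2 | 2 2 |
| 1 | 1 1 | 2 2 | 2 2 |
| 2 | 3 3 | 2 1 | 2 2 |
| 2 | 3 3 | 1 1 | 2 2 |
| 3 | 3 3 | 3 3 | 2 1 |
| 3 | 3 3 | 3 3 | 1 1 |

**Table 1.** The dataset $\mathcal D_3$ for $m_2=2$ and $m_3=6$

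In each attribute of Table 1, equal values are consecutive. We call a dataset **linear** if its records can be ordered so that the extension of every constraint is a segment of the order. Equivalently, each attribute arises by cutting one common numerical variable into bins.

**Lemma 5** *The dataset $\mathcal D_d$ is linear, has $m_d$ records and width at most $d$, and satisfies*

$$\frac{N(\mathcal D_d)}{m_d}\le1+\frac12\sum_{j=1}^{d-1}\frac{m_{j+1}}{m_jm_{j-1}}\ .$$

*Proof.* The dataset $\mathcal D_j$ has $m_j$ records and uses only the values $1,\dots,j$. So its terminal $\mathbf{j+1}$ is not one of its records and has degree one. Its terminal $\mathbf j$ has degree at most $m_j/m_{j-1}$. This is clear for $j=1$, and otherwise it follows from the last part of Lemma 3. With $r=m_{j+1}/m_j$, the same lemma gives

$$\frac{N(\mathcal D_{j+1})}{m_{j+1}}\le\frac{N(\mathcal D_j)}{m_j}+\frac{r}{2m_j}\cdot\frac{m_j}{m_{j-1}}\ .$$

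Summing over $j$ proves the bound.

For linearity we maintain an order of $\mathcal D_j$ in which all constraints select segments, and constraints with value $j$ select final segments (possibly empty). Order $\mathcal D_{j+1}$ by position, and within each position by the reversed order of $\mathcal D_j$. An attribute of block $p$ has value $j$ at all earlier positions and on an initial segment of position $p$. It has value $j+1$ exactly at the later positions. Its other values occur only at position $p$, where they select segments. □

**Theorem 6** *For all $d\ge2$ and $m\ge1$ there is a linear dataset with $m$ records, width at most $d$, and at most $14\,m^{1+1/(F_{d+1}-1)}$ classes.*

*Proof.* Assume $m\ge2$. Put $k=\lceil m^{1/(F_{d+1}-1)}\rceil$, $m_0=1$, and $m_j=2^{j-1}k^{F_{j+1}-1}$ for $j\ge1$. The quotient $m_{j+1}/(m_jm_{j-1})$ equals $2k$ for $j=1$ and $2^{3-j}k$ for $j\ge2$. These quotients sum to at most $6k$.

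Let $e$ be the least index with $m_e\ge m$. Then $2\le e\le d$. Replace $m_e$ by the least multiple of $m_{e-1}$ that is at least $m$. This does not increase $m_e$, and afterwards $m_e<2m$. Lemma 5 gives $N(\mathcal D_e)\le(1+3k)\,2m$. Now delete surplus records and use $k\le2m^{1/(F_{d+1}-1)}$. □

## 4 Cells and Linear Datasets

Our lower bounds reverse the construction by removing one value from all attributes at once.

**Definition 2 (Cell).** *Let $z\in\mathcal D$ and $\emptyset\ne\mathcal E\subseteq\mathcal D$. The **$z$-cells** of $\mathcal E$ are the parts obtained by grouping the records $x\in\mathcal E$ according to $x\cap z$.*

A cell need not be an extension. Nevertheless, different cells contribute different classes.

**Lemma 7** *Let $\mathcal D$ have width at most $d$, where $d\ge2$. Then (i) every $z$-cell of $\mathcal E$ has width at most $d-1$, and (ii) the $z$-cells $\mathcal B$ of $\mathcal E$ satisfy $\sum_{\mathcal B}N_2(\mathcal B)\le N_2(\mathcal E)$.*

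*Proof.* Within a cell, an attribute takes the value it has in $z$ either always or never. This proves (i). If $x\cap z=y\cap z=T$, then $(x\cap y)\cap z=T$. So the intersection of two records of a cell determines that cell, which proves (ii). □

For linear datasets this suffices to match Theorem 6.

**Theorem 8** *For every fixed $d\ge2$, the least number of classes of a linear dataset with $m$ records and width at most $d$ is $\Theta\big(m^{1+1/(F_{d+1}-1)}\big)$.*

*Proof.* Let $C_0=C_1=1$ and $C_d=2\cdot5^{F_{d+1}}C_{d-1}C_{d-2}$. We show by induction on $d\ge0$ that every linear dataset of width at most $\max(1,d)$ satisfies

$$m^{F_{d+1}}\le C_d\,M^{F_{d+1}-1}\ ,\qquad\text{where } m=|\mathcal D|,\ M=N_2(\mathcal D)\ .\tag{1}$$

Together with Theorem 6 this proves the claim. For $d\le1$ we have $m=1$. For $d\ge2$ and $m\le2$, inequality (1) follows from the size of $C_d$.

So let $d\ge2$ and $m\ge3$. Let $u$ be the first record and $v$ the last. Cut $\mathcal D$ into consecutive segments $\mathcal E_1,\mathcal E_2,\mathcal E_3$ of at least $m/5$ records each. Let $a_i$ be the number of $u$-cells of $\mathcal E_i$, and $b_i$ the number of its $v$-cells.

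Suppose that some $\mathcal E_i$ is partitioned into $k$ parts $\mathcal B$ such that $\sum N_2(\mathcal B)\le M$ and $|\mathcal B|^F\le C\,N_2(\mathcal B)^{F-1}$, where $F\ge1$. Hölder's inequality then gives $m/5\le(Ck)^{1/F}M^{1-1/F}$, that is,

$$k\ge\frac{(m/5)^F}{C\,M^{F-1}}\ .\tag{2}$$

By Lemma 7 and induction, (2) applies to the $u$-cells and to the $v$-cells. Hence

$$a_i,\,b_i\ \ge\ \alpha:=\frac{(m/5)^{F_d}}{C_{d-1}M^{F_d-1}}\ .$$

Next consider the common refinement of the $u$-cells and the $v$-cells of $\mathcal E_2$. As $x$ moves along the order, $x\cap u$ shrinks and $x\cap v$ grows. So all cells are segments, and the refinement has at most $a_2+b_2$ parts. If an attribute is not constant on such a part, then it has different values in $u$ and $v$ by linearity, and neither value occurs in the part. The parts therefore have width at most $\max(1,d-2)$. Applying Lemma 7(ii) twice, and then induction and (2), we get

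$$a_2+b_2\ \ge\ \gamma:=\frac{(m/5)^{F_{d-1}}}{C_{d-2}M^{F_{d-1}-1}}\ .$$

Finally, if $x$ precedes $y$, then linearity gives $x\cap v\subseteq y$ and $y\cap u\subseteq x$. Thus

$$(x\cap y)\cap v=x\cap v\qquad\text{and}\qquad(x\cap y)\cap u=y\cap u\ .\tag{3}$$

So $x\cap y$ determines both $x\cap v$ and $y\cap u$. It follows that $M\ge\max(b_1a_2,\,b_2a_3)\ge\alpha\gamma/2$. Since $F_{d+1}=F_d+F_{d-1}$, this is (1). □

## 5 A Lower Bound for All Datasets

A general dataset has no first or last record, but it still has a notion of betweenness: $y$ lies between $x$ and $z$ if $y\in\mathcal D[x\cap z]$. This is all that (3) requires. We will choose $x$ and $z$ at random and then choose $y$ between them. Since $\mathcal D[x\cap z]$ can be a tiny part of the data, we first need control over all extensions at once.

Write $\rho(\mathcal D)=N_2(\mathcal D)/|\mathcal D|$.

**Lemma 9** *Every dataset $\mathcal D$ has a subset $\mathcal D'$ with $|\mathcal D'|\ge|\mathcal D|/2$ such that every non-empty extension $\mathcal E=\mathcal D'[G]$ satisfies $\rho(\mathcal E)\le2\rho(\mathcal D)$.*

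*Proof.* Start with $\mathcal D$. As long as the current set has a non-empty extension $\mathcal E$ with $\rho(\mathcal E)>2\rho(\mathcal D)$, delete the records of $\mathcal E$.

If $G$ describes $\mathcal E$, then every intersection of two records of $\mathcal E$ contains $G$, while no intersection of two remaining records does. So the deleted sets have disjoint families of pairwise intersections. Summing over them gives

$$2\rho(\mathcal D)\sum|\mathcal E|\le\sum N_2(\mathcal E)\le N_2(\mathcal D)=\rho(\mathcal D)\,|\mathcal D|\ .$$

Hence at most half of the records are deleted. □

The next lemma says that small cells force many pairwise intersections. It makes no assumption on the width.

**Lemma 10** *Let $\mathcal D$ have $m$ records, and let $s\ge0$. Suppose that for every $z\in\mathcal D$ and every non-empty extension $\mathcal E$, a uniformly random $Y\in\mathcal E$ satisfies $H(Y\mid Y\cap z)\le s$. Then*

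$$2\log N_2(\mathcal D)\ge3(\log m-s)\ .$$

*Proof.* Choose $X,Z\in\mathcal D$ independently and uniformly, and put $W=X\cap Z$. Given $X$ and $Z$, choose $Y$ uniformly in $\mathcal D[W]$, and put $P=X\cap Y$. Let $t$ be the expectation of $\log|\mathcal D[W]|$.

We apply the hypothesis once to the extension $\mathcal D=\mathcal D[\emptyset]$ with $z=Z$, and once to the extension $\mathcal D[W]$ with $z=X$. This gives

$$H(W\mid Z)=H(X\mid Z)-H(X\mid W,Z)\ge\log m-s\ ,\tag{4}$$

$$H(P\mid X,Z)=H(Y\mid X,Z)-H(Y\mid P,X,Z)\ge t-s\ .\tag{5}$$

Since $Z\in\mathcal D[W]$, we have $H(Z\mid W)\le t$. With (4) it follows that

$$H(W)=H(Z)+H(W\mid Z)-H(Z\mid W)\ge2\log m-s-t\ .\tag{6}$$

Since $W\subseteq Y$, we have $P\cap Z=W$. So $W$ is a function of $(P,Z)$, as well as of $(X,Z)$. With (4) and (5) it follows that

$$\begin{aligned}H(P)&\ge H(P\mid Z)=H(W\mid Z)+H(P\mid W,Z)\\&\ge H(W\mid Z)+H(P\mid X,Z)\ \ge\ \log m+t-2s\ .\end{aligned}\tag{7}$$

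Adding (6) and (7) cancels $t$ and gives $H(W)+H(P)\ge3(\log m-s)$. Both $W$ and $P$ are intersections of two records, so each has entropy at most $\log N_2(\mathcal D)$. □

We can now prove the general bound. Put $\lambda_d=\kappa\,3^{d-2}-1$, so that $\lambda_2=1/(\log3-1)$ and $\lambda_d=3\lambda_{d-1}+2$.

**Theorem 11** *For all $d\ge2$, every dataset $\mathcal D$ with $m$ records and width at most $d$ satisfies*

$$N(\mathcal D)\ge N_2(\mathcal D)\ge m^{1+1/\lambda_d}\ .$$

*Proof.* We show the equivalent statement $|\mathcal D|\le\rho(\mathcal D)^{\lambda_d}$ by induction on $d$. For $d=2$ it follows from Theorem 2. Let $d\ge3$ and $\lambda=\lambda_{d-1}$. Take $\mathcal D'$ from Lemma 9, and put $m'=|\mathcal D'|$ and $R=2\rho(\mathcal D)$.

Let $z\in\mathcal D'$, and let $Y$ be uniform in a non-empty extension $\mathcal E$ of $\mathcal D'$. By Lemma 7(i), the induction hypothesis applies to each $z$-cell $\mathcal B$ of $\mathcal E$. Using it, then the concavity of the logarithm, and then Lemma 7(ii), we obtain

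$$H(Y\mid Y\cap z)=\sum_{\mathcal B}\frac{|\mathcal B|}{|\mathcal E|}\log|\mathcal B|\le\lambda\sum_{\mathcal B}\frac{|\mathcal B|}{|\mathcal E|}\log\rho(\mathcal B)\le\lambda\log\sum_{\mathcal B}\frac{N_2(\mathcal B)}{|\mathcal E|}\le\lambda\log R\ .$$

So Lemma 10 applies to $\mathcal D'$ with $s=\lambda\log R$. As $N_2(\mathcal D')\le Rm'$, it yields

$$2\log m'+2\log R\ge3\log m'-3\lambda\log R\ ,$$

that is, $m'\le R^{3\lambda+2}=R^{\lambda_d}$. Thus every dataset of width at most $d$ satisfies $|\mathcal D|\le2\,(2\rho(\mathcal D))^{\lambda_d}$.

To remove the constants, apply this inequality to $\mathcal D^k$. By Lemma 1 it reads $|\mathcal D|^k\le2^{1+\lambda_d}\rho(\mathcal D)^{k\lambda_d}$. Take $k$-th roots and let $k\to\infty$. □

Theorem 2 only improves the constant $\kappa$. Starting the same induction at width one, with $\lambda=0$, gives the bound with $3^{d-1}-1$ in place of $\lambda_d$.

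## 6 Consequences for Search Spaces

Let $\varphi=(1+\sqrt5)/2$. Theorems 6 and 11 show that $\varepsilon_d$ lies between constant multiples of $3^{-d}$ and $\varphi^{-d}$, so $\varepsilon_d=2^{-\Theta(d)}$. Table 2 lists some values.

| $d$ | 2 | 3 | 4 | 5 | 8 | 16 |
|---|---|---|---|---|---|---|
| full factorial design | 0.585 | 0.262 | 0.161 | 0.113 | 0.057 | 0.022 |
| upper bound on $\varepsilon_d$ | 0.585 | 0.238 | 0.120 | 0.076 | 0.031 | $6.3\cdot10^{-4}$ |
| lower bound on $\varepsilon_d$ | 0.585 | 0.140 | 0.042 | 0.013 | $5\cdot10^{-4}$ | $7\cdot10^{-8}$ |

**Table 2.** Excess of the exponent over 1 (rounded). The upper bounds come from Theorem 4 for $d=3,4,5$ and from Theorem 6 for $d=8,16$

Neither theorem hides a constant that depends on $d$, so the width may grow with the data.

**Corollary 12** *Let $m\ge K\ge28$ and $L=\log m/\log K$. The least $d$ with $f_d(m)\le Km$ satisfies*

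$$\log_3L\le d\le\log_\varphi L+6\ .$$

*In particular, for fixed $K$ it is $\Theta(\log\log m)$.*

*Proof.* If $f_d(m)\le Km$, then Theorem 11 gives $L\le\lambda_d\le3^d$. Conversely, let $d=\lceil\log_\varphi(6L)\rceil+1\le\log_\varphi L+6$. Then $F_{d+1}-1\ge\varphi^{d-1}-1\ge5L$. Theorem 6 gives $f_d(m)\le14K^{1/5}m$, which is at most $Km$ because $K\ge28$. □

So far we have counted all classes. This is the setting of the exhaustive experiments in [4], where the quality threshold is barely positive. Higher thresholds prune the search to a family $\mathcal S$ of descriptions that is closed under taking subsets. The lower bound carries over to such families in the following form.

**Corollary 13** *Let $\mathcal D$ have width at most $d$, let $\mathcal S$ be a family of descriptions closed under taking subsets, and let $I$ be a set of attributes. Suppose that $\mathcal S$ contains $M\ge1$ descriptions with non-empty extension that constrain exactly the attributes in $I$. Then $\mathcal S$ meets at least $M^{1+\varepsilon_d}$ equivalence classes.*

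*Proof.* The $M$ descriptions form a dataset $\mathcal D_I$ over $I$ of width at most $d$, and $\mathcal C(\mathcal D_I)\subseteq\mathcal S$. Let $T=\bigcap\mathcal B$ with $\emptyset\ne\mathcal B\subseteq\mathcal D_I$. Every member of $\mathcal B$ extends to a record of $\mathcal D[T]$, so the restriction of $\bigcap\mathcal D[T]$ to $I$ is exactly $T$. Hence distinct members of $\mathcal C(\mathcal D_I)$ are inequivalent in $\mathcal D$, and Lemma 1 applies. □

## 7 Conclusion

*Discussion* With a bounded number of values per attribute, the number of equivalence classes exceeds the number of distinct records by a polynomial factor on every dataset. This is a property of the attribute/value language, in which the constraints on each attribute partition the data. It fails for general itemset data, where $m$ nested transactions have only $m$ intersections. The unavoidable excess in the exponent decays exponentially with the number of values, much faster than full factorial designs suggest.

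*Future Work* We have determined the exponent exactly for binary datasets and for linear datasets of every width. For general datasets its exact value remains open for every $d\ge3$, and the base of the exponential decay is only known to lie between $\varphi$ and $3$. Theorem 8 suggests that it may be $\varphi$. A second question concerns support thresholds: must a dataset of $m$ distinct records and fixed width have $\Omega((m/s)^{1+\varepsilon})$ classes with at least $s$ records, for some $\varepsilon>0$, without the hypothesis of Corollary 13?
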